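# A Short Proof of the Convex Envelope Formula for the Localized Rank Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real matrices of any fixed size, any $X_0$ and any $\mu\ge 0$, Larsson, Olsson, Bylow and Kahl found the convex envelope of $\mu\operatorname{rank}(X)+\|X-X_0\|_F^2$ in closed form. Their derivation computes two Fenchel conjugates and relies on the Eckart–Young theorem and von Neumann's trace inequality. We prove the same formula without any of these tools, using one singular value decomposition and the rank–nullity theorem. At each point we write down an affine lower bound, and we observe that it is exact at the corners of a box containing the point. The same bound also recovers the proximal step of their algorithm.

## 1 Rank Penalties and Convex Envelopes

Many estimation problems ask for a matrix that is close to given data and has low rank. A basic objective of this kind is the **localized rank function**

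$$f(X)=\mu\operatorname{rank}(X)+\|X-X_0\|_F^2. \tag{1}$$

To combine it with other terms in a convex program, one wants its convex envelope, the largest convex function below it. The nuclear norm plays this role for the rank on the spectral unit ball [7], but it shrinks large singular values as well as small ones. The main result of Larsson et al. [10] is that the envelope of (1) is obtained by replacing $\mu\operatorname{rank}(X)$ with

$$\mathcal R_\mu(X)=\sum_{i=1}^n\left(\mu-\left[\sqrt\mu-\sigma_i(X)\right]_+^2\right), \tag{2}$$

in which all singular values above $\sqrt\mu$ have the same cost.

The derivation in [10] has two stages. The conjugate $f^*$ is found with the Eckart–Young theorem. The biconjugate $f^{**}$ is then reduced to scalar maximizations with von Neumann's trace inequality. The shortest later derivation that we know of is Carlsson's [5, Example 2.8]; see also [6]. It performs both conjugations in one variable, extends the result to vectors by separability, and passes to matrices, again by von Neumann's inequality. That inequality also underlies Lewis's general transfer theorem [11] and the treatment of the fixed rank problem in [1]. A different route to the penalty, through projection matrices and semidefinite relaxations, is taken in [4].

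In this paper we give a proof that never computes a conjugate. This removes real work, since knowing $f^*$ everywhere amounts to knowing the Moreau envelopes of the rank, and these carry essentially the same information as the Eckart–Young theorem [9]. We only need to bound $\|Y-Z\|_F^2$ from below for matrices $Z$ whose singular values are all at least $\sqrt\mu$. For such $Z$ it is enough to look at the kernel of $Y$.

The closest earlier argument concerns a different problem, unbiased approximation by random matrices of rank at most $r$. Barnes, Cameron and Howard [2] round the small singular values randomly to zero or to a common threshold. They certify optimality by a lower bound of Benzing et al. [3], applying the Eckart–Young theorem to the matrix whose small singular values have been raised to the threshold. Our proof has the same two-sided structure. For (1), however, the threshold is given in advance, the singular values can be rounded independently, and a dimension count replaces the Eckart–Young theorem.

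The individual ingredients are also familiar. The matrix $Z$ below is the maximizer found in [10]. Unbiased rounding of singular values appears in [12], and convex hulls of low rank matrices are used in [8] to reprove the result of [7]. Restricting to a kernel is the usual opening of a proof of the Eckart–Young theorem. Our contribution is the observation that these simple steps alone prove the formula of [10].

**Notation.** Matrices are real and of size $m\times n$. Transposition changes neither (1) nor (2), so we take $m\ge n$. An SVD is written $X=U\operatorname{diag}(\boldsymbol\sigma)V^T$, where $U$ is $m\times n$ with orthonormal columns, $V$ is $n\times n$ orthogonal, and $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ lists the singular values, zeros included. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $[a]_+=\max(a,0)$. The convex envelope of $f$ is the pointwise supremum of all convex functions $h\le f$.

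## 2 The Convex Envelope

In this section we determine the envelope one point at a time. Given $X$, we exhibit an affine function below $f$ and show that no convex function below $f$ is larger at $X$.

**Theorem 1.** *For every $\mu\ge0$ and $X_0\in\mathbb R^{m\times n}$, the convex envelope of (1) on $\mathbb R^{m\times n}$ is*

$$\mathcal R_\mu(X)+\|X-X_0\|_F^2. \tag{3}$$

*Proof.* Fix $X=U\operatorname{diag}(\boldsymbol\sigma)V^T$ and let

$$Z=U\operatorname{diag}(\mathbf z)V^T,\qquad z_i=\max(\sigma_i,\sqrt\mu), \tag{4}$$

$$\ell(Y)=n\mu-\|Y-Z\|_F^2+\|Y-X_0\|_F^2. \tag{5}$$

The terms quadratic in $Y$ cancel, so $\ell$ is affine. Since $z_i-\sigma_i=[\sqrt\mu-\sigma_i]_+$, the value $\ell(X)$ equals (3). By rank–nullity,

$$f(Y)-\ell(Y)=\|Y-Z\|_F^2-\mu\dim\ker Y. \tag{6}$$

(i) *The function $\ell$ lies below $f$.* Every unit vector $w$ satisfies $\|Zw\|^2\ge\mu$, because all $z_i\ge\sqrt\mu$. Given $Y$, choose an orthonormal basis $w_1,\dots,w_n$ of $\mathbb R^n$ whose first $d$ vectors span $\ker Y$. Then

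$$\|Y-Z\|_F^2=\sum_{j=1}^n\|(Y-Z)w_j\|^2\ge\sum_{j=1}^d\|Zw_j\|^2\ge\mu d,$$

so (6) is non-negative.

(ii) *The matrix $X$ is an average of points where $f=\ell$.* Consider the box of vectors $\mathbf y$ with $y_i\in[0,\sqrt\mu]$ if $\sigma_i<\sqrt\mu$, and $y_i=\sigma_i$ otherwise. It contains $\boldsymbol\sigma$. Hence $X$ is a convex combination $\sum_k\lambda_kY_k$ of the matrices $U\operatorname{diag}(\mathbf y)V^T$ given by its corners. At a corner, $y_i=z_i$ whenever $y_i\neq0$, and $z_i=\sqrt\mu$ whenever $y_i=0$. Both terms on the right of (6) therefore equal $\mu$ times the number of zeros in $\mathbf y$, and so $f(Y_k)=\ell(Y_k)$.

By (ii), every convex $h\le f$ satisfies

$$h(X)\le\sum_k\lambda_kf(Y_k)=\sum_k\lambda_k\ell(Y_k)=\ell(X).$$

By (i), the choice $h=\ell$ is allowed and attains this bound. The envelope at $X$ is thus $\ell(X)$. □

The result is stated in [10] as a formula for $f^{**}$, which is the supremum of the affine functions below $f$. Since the maximizing function $\ell$ is affine, the proof gives that statement too. Convexity of (3) needs no separate check, as (3) has been identified with a supremum of convex functions.

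The one-dimensional case shows the geometry. Take $X_0=0$ and $0<X<\sqrt\mu$. The graph of $f$ is the parabola $\mu+y^2$, with its value at $y=0$ lowered to zero. The line $\ell(y)=2\sqrt\mu\,y$ passes through the lowered point and is tangent to the parabola at $y=\sqrt\mu$. These two contact points are the corners of the box.

## 3 The Proximal Operator

The ADMM algorithm of [10] repeatedly minimizes functions of the form

$$F(Y)=\mathcal R_\mu(Y)+\|Y-M\|_F^2+\rho\|Y-N\|_F^2, \tag{7}$$

where $M$ and $N$ are given. The minimizer is derived there from the subdifferential formula of [11]. We now show that it can also be read off from the affine bound above.

**Corollary 1.** *Let $\mu\ge0$ and $\rho>0$, and let $A=M+\rho N$ have the SVD $U\operatorname{diag}(\mathbf a)V^T$. The unique minimizer of (7) is $X=U\operatorname{diag}(\mathbf x)V^T$, where*

$$x_i=\begin{cases}a_i/(1+\rho)&\text{if } a_i\ge(1+\rho)\sqrt\mu,\\ (a_i-\sqrt\mu)/\rho&\text{if } \sqrt\mu\le a_i\le(1+\rho)\sqrt\mu,\\ 0&\text{if } a_i\le\sqrt\mu.\end{cases} \tag{8}$$

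*Proof.* Let $G(Y)=\mathcal R_\mu(Y)+\|Y\|_F^2$, the envelope for $X_0=0$. For this $X_0$, the function (5) has gradient $2Z$, lies below $G$, and agrees with $G$ at $X$. Thus the matrix $Z$ of (4), formed from any SVD of $X$, satisfies

$$G(Y)\ge G(X)+2\langle Y-X,Z\rangle\quad\text{for all }Y. \tag{9}$$

When $x_i=0$, changing the sign of the $i$th column of $U$ gives another SVD of $X$. Moreover, (9) is preserved under convex combinations of the matrices $Z$. It therefore holds for every $Z=U\operatorname{diag}(\mathbf z)V^T$ with $z_i=\max(x_i,\sqrt\mu)$ where $x_i>0$ and $|z_i|\le\sqrt\mu$ where $x_i=0$.

By (8), the numbers $z_i=a_i-\rho x_i$ meet these conditions, so we may take $Z=A-\rho X$. Up to an additive constant, $F(Y)=G(Y)+\rho\|Y\|_F^2-2\langle Y,A\rangle$. Using (9) we get

$$F(Y)-F(X)\ge-2\rho\langle Y-X,X\rangle+\rho\|Y\|_F^2-\rho\|X\|_F^2=\rho\|Y-X\|_F^2,$$

which is positive unless $Y=X$. □

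## 4 Conclusions

We have proved the envelope formula of [10] for all matrix sizes, all $X_0$ and all $\mu\ge0$, and recovered its proximal step for $\rho>0$. Both formulas are due to [10], and only the proofs are new. Beyond the existence of the SVD, the envelope proof needs two facts: each dimension of $\ker Y$ contributes at least $\mu$ to $\|Y-Z\|_F^2$, and a box is the convex hull of its corners.

The argument uses the fact that each unit of rank has the same price $\mu$. Under a hard rank constraint the threshold depends on $X$ and the corners must be chosen jointly. For that setting we refer to [1,2].
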